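\documentclass[12pt]{article}

\usepackage{amsmath, amsfonts, amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\prev}{prev}
\DeclareMathOperator{\haz}{haz}
\DeclareMathOperator{\midp}{mid}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks[4]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\bf The Smallest Attainable Error for Direct and Indirect Effects with Semi-Competing Risks When Neither the Prevalence Nor the Hazard Is Controlled}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With semi-competing risks, natural direct and indirect effects have been identified by assuming that either the prevalence or the hazard of the non-terminal event is the same across counterfactual worlds. We determine how well the effects can be recovered when neither is assumed. We keep the other assumptions of Deng, Wang and Zhou for randomized experiments, including their cross-world assumption on the terminal hazards. Let $\pi$ bound, in both arms, the net probability of a terminal event without a prior non-terminal event. The smallest worst-case large-sample error of any method is $\pi$ for $\pi\le1/3$, is $(1+\pi)/4$ for $1/3\le\pi\le(1+\log2)/2$, and has a third explicit form beyond that point. One consistently estimable formula attains it for every $\pi$. The hazard decomposition attains it if and only if $\pi\le1/3$, whereas the prevalence decomposition has worst-case error one even at $\pi=0$. When the non-terminal event does not lower the terminal hazard under treatment, we also give sharp bounds for each observed distribution. These bounds show that the prevalence assumption, combined with the other assumptions, can be refuted by data. \par
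{\bf Keywords:} Causal inference; Illness--death model; Mediation; Minimax; Partial identification.
\end{abstract}

\section{Introduction} \label{sec:intro}

In semi-competing risks data, a terminal event such as death ends the observation of a non-terminal event such as illness, while follow-up for death continues after illness \citep{fine2001}. To split a treatment effect on death into a direct and an indirect part, one needs the risk of death in a world where illness responds to control and death responds to treatment. No arm of a trial shows this world, so its transition rates have to be supplied by assumptions.

Two choices have been proposed for the transition to illness. \citet{huang2021} carried over the prevalence of illness among survivors from the control arm. \citet{deng2024} carried over its hazard instead, compared the two decompositions, and described both assumptions as untestable. Hazard-based formulas also arise for separable effects \citep{breum2024} and for stochastic interventions on transitions \citep{deng2026}. The plausibility of Huang's assumptions was questioned by \citet{fulcher2021}, and \citet{deng2024b} gave a frailty-based sensitivity analysis for interventional effects. These works leave open how wrong either decomposition can be when its assumption fails, and whether some third formula would be safer.

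Bounds on mediation effects are available when the mediator is measured at a fixed time. \citet{sjolander2009}, \citet{robins2010} and \citet{breum2025} treated binary mediators, and \citet{levis2026} treated general post-treatment confounders. Bounds for an outcome truncated by death at a single time were given by \citet{zhang2003}. The present problem differs in that the two events compete throughout follow-up. Each death changes who can later fall ill, and each illness changes who can later die without illness.

In this article, we remove both assumptions on the non-terminal event and keep the rest of the framework of \citet{deng2024}. Our main result is the exact smallest worst-case error, as a function of the mortality before illness. The lower bound holds for every estimator at every sample size, and an explicit formula attains it in the large-sample limit. It follows that the hazard decomposition cannot be improved in this sense when the net mortality before illness is bounded by one third, although its identifying assumption has been dropped. Under any larger bound it can be improved. We also derive sharp bounds for a given trial in which illness is harmful, and use them in an example that contradicts the prevalence assumption. Proofs are in the Appendix.

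\section{Framework and notations} \label{sec:framework}

We call the non-terminal event illness and the terminal event death. Let $Z\in\{0,1\}$ be the treatment, $C$ the censoring time and $t^*$ the end of the study. Under treatment $z_1$, illness is due at time $T_1(z_1)\in(0,\infty]$. A point process $d\widetilde N_2(\cdot;z_2,n_1)$ marks the times at which a living person with illness status $n_1\in\{0,1\}$ would die under treatment $z_2$. In world $(z_1,z_2)$, the status at time $s$ is $I\{T_1(z_1)<s\}$, and the death time $T_2(z_1,z_2)$ is the first time marked for the current status. Let $D_z$ be the first point of $d\widetilde N_2(\cdot;z,0)$. Illness thus occurs in world $(z_1,z_2)$ when $T_1(z_1)<D_{z_2}$. We use the first six assumptions of \citet{deng2024}, with their numbering.

\begin{assumption}[Markovness] \label{mar}
In each world, the hazard of death depends on the history of illness only through the current status.
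\end{assumption}

\begin{assumption}[Consistency] \label{con}
Until censoring, a person in arm $z$ is observed as in world $(z,z)$.
\end{assumption}

\begin{assumption}[Ignorability] \label{ign}
$Z$ is independent of the potential processes.
\end{assumption}

\begin{assumption}[Random censoring] \label{ran}
Given $Z=z$, $C$ is independent of the event times in world $(z,z)$.
\end{assumption}

\begin{assumption}[Positivity] \label{pos}
A status that survivors can have at a given time in some world can be held by survivors at that time in both arms, and $P(C>t^*\mid Z)>0$.
\end{assumption}

\begin{assumption}[Sequential ignorability, part 1] \label{seq}
The hazard of death among survivors with status $n_1$ is the same in world $(z_1,z_2)$ as in arm $z_2$.
\end{assumption}

In arm $z$, let $a_z$ be the hazard of illness, $b_z$ the hazard of death without illness, and $c_z$ the hazard of death after illness. As regularity conditions, we take these hazards to be integrable on $[0,t^*]$, with $\int_0^sa_z>0$ for $s>0$. We also take the event times in every world to have densities and no ties on $[0,t^*]$. A \emph{model} is a joint distribution of all the above variables that satisfies these conditions and Assumptions \ref{mar}--\ref{seq}. Its observed distribution is determined by the six hazards and the distribution of $(Z,C)$.

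Fix $t\in(0,t^*]$ and let $F(t;z_1,z_2)=P\{T_2(z_1,z_2)\le t\}$. The natural direct effect (NDE) is $F(t;0,1)-F(t;0,0)$, and the natural indirect effect (NIE) is $F(t;1,1)-F(t;0,1)$. Both $F(t;0,0)$ and $F(t;1,1)$ are identified, so an error in $F(t;0,1)$ is an error of the same size in each effect. We therefore study $F(t;0,1)$. Results for $F(t;1,0)$ follow by exchanging the arms.

Put $y_z(s)=\exp(-\int_0^sb_z)$, $y=y_1$ and $S(s)=\exp(-\int_0^sa_0)$. In the control arm, the probabilities of being event-free, of having fallen ill and of having died without illness are
\[
p_0=Sy_0,\qquad G_0(s)=\int_0^sg_0,\qquad H_0(s)=\int_0^sb_0p_0,
\]
where $g_0=a_0p_0$. Let $g$ be the unknown sub-density of illness in world $(0,1)$. By Assumption \ref{seq}, the probabilities $p$ and $q$ of being alive without and with illness in that world satisfy $p'=-g-b_1p$ and $q'=g-c_1q$. Accordingly, for any candidate $g$ we define
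\begin{equation} \label{eq:p}
u(s)=1-\int_0^s\frac gy,\qquad p=yu,\qquad G(s)=\int_0^sg,\qquad H(s)=\int_0^sb_1p.
\end{equation}
Then $p+G+H=1=p_0+G_0+H_0$, and $F(t;0,1)$ equals
\begin{equation} \label{eq:F}
F[g]=1-p(t)-\int_0^tg\phi,\qquad \phi(s)=\exp\Big(-\int_s^tc_1\Big).
\end{equation}
The two existing decompositions complete the specification in different ways.

\begin{assumption}[Part 2, prevalence version] \label{pre}
The prevalence of illness among survivors in world $(z_1,z_2)$ equals the prevalence $w_{z_1}$ in arm $z_1$.
\end{assumption}

\begin{assumption}[Part 2, hazard version] \label{haz}
The hazard of illness in world $(z_1,z_2)$ is $a_{z_1}$.
\end{assumption}

By Theorems 1 and 2 of \citet{deng2024}, a model that satisfies Assumption \ref{pre} (Decomposition 1) or Assumption \ref{haz} (Decomposition 2) has $F(t;0,1)$ equal to
\[
F_{\prev}=1-\exp\Big[-\int_0^t\{(1-w_0)b_1+w_0c_1\}\Big]
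\quad\text{or}\quad
F_{\haz}=F[g_{\haz}],
\]
respectively, where $g_{\haz}=a_0Sy=g_0y/y_0$. We impose neither assumption.

\begin{remark}
We use two points of interpretation throughout. First, death hides $T_1(z)$ and does not erase it. If $T_1(z)$ had to be infinite for everyone who dies without illness in arm $z$, then $g\le g_0$. Assumption \ref{haz} would then force $y_0=y_1$ whenever the illness hazards are positive, which would exclude the first simulation setting of \citet{deng2024}. Second, Assumption \ref{seq} conditions on the current status only, as their formal statement does. Their accompanying prose suggests conditioning on the future illness time as well. That stronger condition gives $g=fy$ and $p(s)=P\{T_1(0)>s\}y(s)$, where $f$ is the density of $T_1(0)$, and likewise in the other worlds. It therefore already contains Assumption \ref{haz}.
\end{remark}

\section{Natural effects without part 2 of sequential ignorability} \label{sec:main}

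\subsection{Feasible densities of the non-terminal event}

Worlds $(0,0)$ and $(0,1)$ share the time $T_1(0)$. A person can fall ill in only one of them only by having died earlier in the other. This restricts $g$. Write $x^+=\max(x,0)$, and call an integrable $g\ge0$ \emph{feasible} if $p\ge0$ and, for all $s\le t^*$,
\begin{align}
\int_0^s(g-g_0)^+&\le H_0(s), \label{eq:f0}\\
\int_0^s(g_0-g)^+&\le H(s). \label{eq:f1}
\end{align}
These inequalities use the same reasoning as the instrumental inequality of \citet{pearl1995} and the competing risks bounds of \citet{peterson1976}. Up to closure, they are the only restrictions.

\begin{lemma} \label{lem:feas}
Fix six hazards satisfying the regularity conditions, and a distribution of $(Z,C)$ with $P(Z=z,C>t^*)>0$ for $z=0,1$.
(i) In every model with this observed distribution, $g$ is feasible.
(ii) If $g$ is feasible and $0<\epsilon\le1$, then some model with this observed distribution has illness density $(1-\epsilon)g+\epsilon g_{\haz}$ in world $(0,1)$.
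\end{lemma}

\subsection{The smallest attainable error}

For $0\le\pi<1$, let $\mathcal M_\pi$ be the class of models with
\[
1-y_z(t)\le\pi,\qquad z=0,1.
\]
Here $1-y_z(t)$ is the net mortality before illness. It is estimated by one minus the Kaplan--Meier curve for death with illness treated as censoring. Thus $\pi$ can be estimated from the data and need not be chosen as a sensitivity parameter. A \emph{rule} $\Psi$ is any real function of the observed distribution, such as the large-sample limit of an estimator. Its worst-case error is
\[
\err_\pi(\Psi)=\sup_{\mathcal M_\pi}|\Psi-F(t;0,1)|.
\]

Let $\pi^\dagger=(1+\log2)/2\approx0.847$. For $\pi>\pi^\dagger$, let $\theta_\pi$ be the unique root of $\theta(1-\log\theta)=\pi$ in $(1/2,1)$. Define
\begin{equation} \label{eq:R}
R(\pi)=
\begin{cases}
\pi, & 0\le\pi\le1/3,\\
(1+\pi)/4, & 1/3<\pi\le\pi^\dagger,\\
\{\pi+(1-\pi)\theta_\pi\}/2, & \pi^\dagger<\pi<1.
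\end{cases}
\end{equation}

To construct an optimal rule, let $\nu$ be the probability measure on $[0,t]$ with distribution function $\phi$. It has an atom $\phi(0)$ at zero. By Fubini's theorem,
\begin{equation} \label{eq:W}
F[g]=1-\int W_g\,d\nu,\qquad
W_g(r)=p(t)+G(t)-G(r)=p(r)-\int_r^tb_1p.
\end{equation}
One can read $W_g(r)$ as the survival probability if illness were fatal before time $r$ and ill persons never died after $r$. We will enclose it between two observable functions. Put
\begin{gather*}
\underline p(r)=\{p_0(r)+y(r)-1\}^+,\qquad \overline p(r)=\min\{y(r),\,1-G_0(r)\},\\
\ell_{r,v}(s)=\min\{vy(s)/y(r),\ v+1-y(r)+G_0(r)-G_0(s)\},
\end{gather*}
and
\begin{align*}
\overline W(r)&=\min_{r\le\sigma\le t}\ y(\sigma)\left\{\frac{\overline p(r)}{y(r)}+\int_r^\sigma\frac{1-p_0(s)-G_0(r)}{y(s)}\,b_1(s)\,ds\right\},\\
\underline W(r)&=\min_{\underline p(r)\le v\le\overline p(r)}\left\{v-\int_r^t\ell_{r,v}(s)\,b_1(s)\,ds\right\}.
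\end{align*}
As is usual for interval-identified parameters \citep{song2014}, we take a midpoint:
\[
F_{\midp}=1-\frac12\int(\underline W+\overline W)\,d\nu.
\]
This rule does not involve $\pi$. Its plug-in estimator $\widehat F_{\midp}$ uses Kaplan--Meier estimators for $y$ and $p_0$, the Aalen--Johansen estimator for $G_0$, and Nelson--Aalen increments for $b_1\,ds$ and $c_1\,ds$.

\begin{theorem} \label{thm:minimax}
Let $0\le\pi<1$.
\begin{enumerate}
\item[(i)] Every rule has $\err_\pi(\Psi)\ge R(\pi)$. Moreover, every estimator $\widehat F$ based on any number of independent observations has $\sup_{\mathcal M_\pi}E|\widehat F-F(t;0,1)|\ge R(\pi)$.
\item[(ii)] In every model in $\mathcal M_\pi$, $F(t;0,1)$ lies in $[1-\int\overline W d\nu,\ 1-\int\underline W d\nu]$, and this interval has length at most $2R(\pi)$. Hence $\err_\pi(F_{\midp})=R(\pi)$.
\item[(iii)] In each fixed model, $\widehat F_{\midp}\to F_{\midp}$ in probability as the sample size grows.
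\end{enumerate}
\end{theorem}

For $\pi\le\pi^\dagger$, the lower bound is proved with models in which $c_z\ge b_z$, so knowing that illness is harmful does not reduce it. For $\pi\le1/3$, the two arms in these models even have the same hazards.

\subsection{Errors of Decompositions 1 and 2}

\begin{theorem} \label{thm:two}
Let $0\le\pi<1$.
\begin{enumerate}
\item[(i)] $\err_\pi(F_{\haz})\ge\pi$, with equality if $\pi\le1-1/e$. Consequently, $\err_\pi(F_{\haz})=R(\pi)$ if and only if $\pi\le1/3$.
\item[(ii)] $\err_\pi(F_{\prev})=1$, even if the supremum is restricted to constant hazards.
\end{enumerate}
\end{theorem}

For example, if the net mortality before illness is at most $5\%$, then no violation of Assumption \ref{haz} can bias Decomposition 2 by more than five percentage points, and no method has a better guarantee. If nobody dies before illness, Assumptions \ref{mar}--\ref{seq} alone identify the effects. Decomposition 1 can then miss the identified value by almost the whole probability scale.

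\subsection{Sharp bounds when the non-terminal event is harmful}

Theorem \ref{thm:minimax} concerns the hardest trial in a class. For a particular trial, Lemma \ref{lem:feas} reduces the sharp bounds to optimizing the affine function $F[g]$ over a convex set. Under an observable ordering of the hazards, the solution is explicit. Put
\[
u^*(s)=\min_{0\le r\le s}\frac{1-G_0(r)}{y(r)},\qquad
k_\lambda(s)=\left\{\frac{y(t)-\lambda}{y(s)}-\phi(s)\right\}^+.
\]

\begin{theorem} \label{thm:sharp}
Suppose $c_1\ge b_1$ on $[0,t]$. The set of values of $F(t;0,1)$ over models with the given observed distribution has closure $[L,U]$, where
\begin{align*}
L&=1-y(t)+\int_0^t(1-u^*)(c_1-b_1)y\phi,\\
U&=1-y(t)+\min_{0\le\lambda\le1}\left\{\lambda+\int_0^tk_\lambda\,dG_0+\int_0^t\max_{s\le r\le t}k_\lambda(r)\,dH_0(s)\right\}.
\end{align*}
This interval always contains $F_{\haz}$. It need not contain $F_{\prev}$.
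\end{theorem}

Appendix \ref{app:num} gives an example with constant hazards in which the bounds determine the sign of the NDE and exclude $F_{\prev}$. No model with that observed distribution satisfies Assumption \ref{pre}.

\section{Discussion} \label{sec:discussion}

\citet{deng2024} asked whether the prevalence or the hazard should be held fixed. The results above give a reason to prefer the hazard that does not require believing either assumption. When death before illness is uncommon, Decomposition 2 is nearly correct, and its worst-case error is the smallest possible. When the bound on net mortality before illness exceeds one third, $F_{\midp}$ has a smaller worst-case error. Every rule then has worst-case error above one third, so reporting an interval is more informative than reporting any single decomposition.

Assumption \ref{seq} is itself a cross-world assumption, and all our upper bounds rely on it. The results concern natural effects. They do not apply to interventional effects that are defined by assigning a hazard, as in \citet{deng2026}. The lower bound is approached by models in which illness is rapidly fatal, at least over an initial period. A particular trial may allow much narrower bounds.

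Several questions remain. We have not determined $\err_\pi(F_{\haz})$ for $\pi>1-1/e$. The convergence in Theorem \ref{thm:minimax}(iii) is pointwise in the model, and we do not claim a uniform finite-sample upper bound. Confidence intervals would have to account for the minima and maxima in the bounds. Adjustment for baseline covariates is also left open.

\newpage

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetable}{S\arabic{table}}

\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Proof of Lemma \ref{lem:feas}}

Write $T=T_1(0)$. In this section, the subscript $j\in\{0,1\}$ on $g$, $G$, $H$ and $p$ refers to world $(0,j)$. Put $\mu=\max(g_0,g_1)$ and $K_j(s)=\int_0^s(\mu-g_j)$. Then \eqref{eq:f0} and \eqref{eq:f1} say that $K_j\le H_j$ for $j=0,1$.

\subsection{Necessity}

Let $B=\{r\le s:g_{1-j}(r)>g_j(r)\}$. Then
\[
K_j(s)=P(T\in B,\,T<D_{1-j})-P(T\in B,\,T<D_j)\le P(D_j<T\le s).
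\]
Since $H_j(s)=P(D_j<T\le s)+P(D_j\le s<T)$, we obtain
\begin{equation} \label{eq:slack}
H_j(s)-K_j(s)\ge P(D_j\le s<T)\ge0.
\end{equation}
Also $p_1\ge0$, because it is a probability. This proves (i).

\subsection{Construction of a model}

Following \citet{tsiatis1975}, first let $T$, $D_0$ and $D_1$ be independent with hazards $a_0$, $b_0$ and $b_1$. This gives $g_1=g_{\haz}$, and the calculation \eqref{eq:slack} gives $H_j-K_j\ge(1-y_j)S$. In particular $g_{\haz}$ is feasible.

Now let $g$ be feasible and set $g_1=(1-\epsilon)g+\epsilon g_{\haz}$. As functions of $g_1$, $p_1$ is affine and $H_j-K_j$ is concave. Hence $p_1\ge0$ and $H_j-K_j\ge\epsilon(1-y_j)S$. If $K_j(s)>0$, then $H_j(s)>0$ and so $y_j(s)<1$. Therefore
\begin{equation} \label{eq:strict}
K_j(s)<H_j(s)\quad\text{whenever }K_j(s)>0.
\end{equation}

For each $j$, define a distribution of $(T,D_j)$ as a mixture of three parts. Times beyond $t^*$ are set to $\infty$.
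\begin{enumerate}
\item[(a)] With probability $G_j(t^*)$, draw $T$ with density proportional to $g_j$, and draw $D_j>T$ with hazard $b_j$ from time $T$ onward.
\item[(b)] With probability $H_j(t^*)$, draw $V$ uniformly on $(0,H_j(t^*))$. Set $D_j=\inf\{s:H_j(s)\ge V\}$ and $T=\inf\{s:K_j(s)\ge V\}$, where $\inf\emptyset=\infty$.
\item[(c)] With probability $p_j(t^*)$, set $T=D_j=\infty$.
\end{enumerate}
In (b), $D_j$ is finite. If $T$ is also finite, then $V=K_j(T)<H_j(T)$ by \eqref{eq:strict}, and continuity of $H_j$ gives $D_j<T$. Hence illness before death has sub-density $g_j$, death before illness has sub-density $H_j'=b_jp_j$, and the event-free probability is $p_j$. Moreover,
\begin{equation} \label{eq:Dmarg}
P(D_j>s)=p_j(s)+\int_0^sg_j(r)\frac{y_j(s)}{y_j(r)}\,dr=y_j(s).
\end{equation}

For both values of $j$, $T$ has density $g_j+K_j'=\mu$ on $[0,t^*]$ and its remaining mass at $\infty$. We may therefore draw $T$ once, and then draw $D_0$ and $D_1$ from their conditional distributions given $T$. Let $d\widetilde N_2(\cdot;j,0)$ have the single point $D_j$. Independently of these variables and of one another, draw $T_1(1)$ with hazard $a_1$, draw each $d\widetilde N_2(\cdot;j,1)$ as a Poisson process with intensity $c_j$, and draw $(Z,C)$.

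The hazard of death without illness is $b_j$ in world $(0,j)$ by construction, and in world $(1,j)$ by \eqref{eq:Dmarg} and independence. After illness, the hazard of death is $c_j$ whatever the illness time. Thus Assumptions \ref{mar} and \ref{seq} hold, and world $(z,z)$ has hazards $(a_z,b_z,c_z)$. Assumptions \ref{con}--\ref{ran} hold by construction. Assumption \ref{pos} holds because, at every $s>0$, both living states have positive probability in both arms. The event times have densities and no ties. This proves (ii). \qed

\section{Proof of Theorem \ref{thm:minimax}}

Put $\theta=1/2$ if $\pi\le\pi^\dagger$ and $\theta=\theta_\pi$ otherwise. The function $x(1-\log x)$ increases from $\pi^\dagger$ to $1$ on $[1/2,1]$. Hence
\begin{equation} \label{eq:theta}
\pi+\theta\log\theta\le\theta,\qquad 2R(\pi)=\min\{2\pi,\ \pi+(1-\pi)\theta\}.
\end{equation}

\subsection{Validity of the interval}

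Let $g$ be feasible and $0\le r\le s\le t$. Since $u$ is nonincreasing with $u(0)=1$, we have $p\le y$, $H\le1-y$ and $p(s)\le p(r)y(s)/y(r)$. Inequality \eqref{eq:f0} gives $G\le G_0+H_0=1-p_0$, and \eqref{eq:f1} gives $G+H\ge G_0$. Substituting in $p=1-G-H$ yields
\begin{equation} \label{eq:a}
\underline p(r)\le p(r)\le\overline p(r).
\end{equation}
Let $\Gamma(s)=G(s)-G(r)$. By \eqref{eq:f0},
\begin{equation} \label{eq:b}
\Gamma(s)\le G_0(s)-G_0(r)+H_0(s)=1-p_0(s)-G_0(r).
\end{equation}
By \eqref{eq:f1}, $G_0(s)-G_0(r)\le\Gamma(s)+H(s)=p(r)-p(s)+H(r)$. Hence
\begin{equation} \label{eq:c}
p(s)\le p(r)+1-y(r)+G_0(r)-G_0(s).
\end{equation}
Thus $p(s)\le\ell_{r,p(r)}(s)$. Together with \eqref{eq:W} and \eqref{eq:a}, this gives $W_g(r)\ge\underline W(r)$.

For $\sigma\in[r,t]$, we have $W_g(r)=\Gamma(\sigma)+W_g(\sigma)\le\Gamma(\sigma)+p(\sigma)$. The function $(\Gamma+p)/y=\Gamma/y+u$ has derivative $\Gamma b_1/y$, so
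\[
\Gamma(\sigma)+p(\sigma)=y(\sigma)\left\{\frac{p(r)}{y(r)}+\int_r^\sigma\frac{\Gamma b_1}{y}\right\}.
\]
Inserting \eqref{eq:a} and \eqref{eq:b} gives $W_g(r)\le\overline W(r)$. By Lemma \ref{lem:feas}(i) and \eqref{eq:W}, the interval in (ii) contains $F(t;0,1)$.

\subsection{Length of the interval}

Fix $r$, and let $v$ attain the minimum in $\underline W(r)$. Put
\[
\Delta=\overline W(r)-\underline W(r),\qquad \kappa=1+\pi-y(r),\qquad \rho=y(t)/y(r)\in[1-\pi,1].
\]
On $[0,t]$ we have $H_0\le1-y_0\le\pi$. Using $v\ge p_0(r)+y(r)-1$ and the second term in $\ell_{r,v}$, we obtain
\begin{equation} \label{eq:link}
\overline p(r)\le p_0(r)+H_0(r)\le v+\kappa,\qquad
1-p_0(s)-G_0(r)\le v+\kappa-\ell_{r,v}(s).
\end{equation}

The choice $\sigma=r$ gives $\overline W(r)\le\overline p(r)$. The first term in $\ell_{r,v}$ and the identity $\int_r^tb_1y=y(r)-y(t)$ give $\underline W(r)\ge\rho v$. So for every $\eta\in[0,\rho]$,
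\begin{equation} \label{eq:eta}
\Delta\le(1-\eta)\overline p(r)+\eta\{\overline p(r)-v\}\le(1-\eta)y(r)+\eta\kappa.
\end{equation}
Taking $\eta=\rho$ gives $\Delta\le y(r)-y(t)+\kappa\le2\pi$.

It remains to show that $\Delta\le\pi+(1-\pi)\theta$. If $\rho\ge1/2$, then \eqref{eq:eta} with $\eta=1/2$ gives $\Delta\le(1+\pi)/2$, which suffices. If $\rho<1/2$, choose $\sigma\in(r,t)$ with $y(\sigma)=\theta y(r)$. Then $\int_r^\sigma b_1=-\log\theta$ and $y(\sigma)\int_r^\sigma b_1/y=1-\theta$. By \eqref{eq:link},
\[
\overline W(r)\le\theta y(r)+(1-\theta)(v+\kappa)-\int_r^\sigma\frac{y(\sigma)}{y(s)}\ell_{r,v}(s)b_1(s)\,ds.
\]
Subtracting $\underline W(r)$,
\[
\Delta\le\theta y(r)+(1-\theta)\kappa-\theta v+\int_r^t\left\{1-I(s\le\sigma)\frac{y(\sigma)}{y(s)}\right\}\ell_{r,v}(s)b_1(s)\,ds.
\]
The factor in braces is nonnegative, and $\ell_{r,v}(s)\le vy(s)/y(r)$. By \eqref{eq:theta}, the integral is therefore at most
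\[
v(1-\rho+\theta\log\theta)\le v(\pi+\theta\log\theta)\le\theta v.
\]
Since $\theta\ge1/2$ and $y(r)\le1$,
\[
\Delta\le(2\theta-1)y(r)+(1-\theta)(1+\pi)\le\pi+(1-\pi)\theta.
\]
Thus $\Delta\le2R(\pi)$ for every $r$. Integrating against $\nu$ bounds the length of the interval and gives $\err_\pi(F_{\midp})\le R(\pi)$. Equality will follow from (i).

\subsection{From configurations to models} \label{app:config}

A \emph{configuration} is a triple $(b_0,b_1,g_0)$ of nonnegative integrable functions such that $y_z(t)\ge1-\pi$ for $z=0,1$ and $p_0:=y_0(1-\int_0^\cdot g_0/y_0)\ge0$. Feasibility and $W_g$ depend on the observed distribution only through this triple, and we define them for configurations by the same formulas. A configuration may violate positivity. The next lemma repairs this.

\begin{lemma} \label{lem:config}
Let $g$ and $\tilde g$ be feasible for a configuration, and let $0<r\le t$ and $\delta>0$. There are two models in $\mathcal M_\pi$ with a common observed distribution whose values of $1-F(t;0,1)$ are within $\delta$ of $W_g(r)$ and $W_{\tilde g}(r)$, respectively. In addition, $1-F_{\haz}$ is within $\delta$ of $W_{g_0y/y_0}(r)$.
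\end{lemma}

\begin{proof}
For small $\epsilon>0$, replace $g_0$ by $(1-\epsilon)g_0+\epsilon e^{-s}y_0$. Replace each $h\in\{g,\tilde g,g_0y/y_0\}$ by $(1-\epsilon)h+\epsilon e^{-s}y$. The density $e^{-s}y$ is feasible for $(b_0,b_1,e^{-s}y_0)$, being $g_{\haz}$ for the unit illness hazard. The left sides of \eqref{eq:f0} and \eqref{eq:f1} are jointly convex in $(g_0,g)$, while $p_0$, $H_0$, $p$, $H$ and $W_g$ are affine. So the new $g$ and $\tilde g$ are feasible for the new configuration, and the three values of $W(r)$ change by $O(\epsilon)$.

The new $p_0$ is bounded away from zero, so $a_0=g_0/p_0$ is a positive integrable hazard. Take $a_1=a_0$ and
\[
c_0(s)=c_1(s)=\{n+b_0(s)+b_1(s)\}I(s\le r).
\]
Then $\phi(s)=1$ for $s\ge r$, and $\phi(s)\le e^{-n(r-s)}$ for $s<r$. As $n\to\infty$, $\nu$ converges weakly to the point mass at $r$. Each $W_h$ is continuous and free of $n$, so $1-F[h]\to W_h(r)$ by \eqref{eq:W}. Choose $\epsilon$ small and $n$ large. Then apply Lemma \ref{lem:feas}(ii) to $g$ and $\tilde g$ with a sufficiently small mixing weight.
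\end{proof}

\subsection{The lower bound}

We construct a configuration with feasible $g$ and $\tilde g$ such that $W_g(r)-W_{\tilde g}(r)=2R(\pi)$. This proves (i). Indeed, Lemma \ref{lem:config} then gives two models with the same observed distribution whose targets differ by at least $2R(\pi)-2\delta$. By the triangle inequality, any rule or estimator has error, or expected error, at least $R(\pi)-\delta$ in one of them.

Below, hazards and densities vanish wherever they are not specified. A mass placed on an interval is spread uniformly over it.

\emph{Case $\pi\le\pi^\dagger$.} Let $\gamma=\min\{\pi,(1-\pi)/2\}$ and $r=t$. On $[0,t/2]$, choose constant hazards so that $y_0$ falls to $1-\pi$ and $y$ falls to $1-\gamma$. On $(t/2,t]$, give $g_0$ mass $\gamma$, give $g$ mass zero, and give $\tilde g$ mass $\gamma+\pi$.

From time $t/2$ onward, $H_0=\pi$, and $H=\gamma$ for both candidates. So \eqref{eq:f0} and \eqref{eq:f1} hold for both. The final event-free probabilities are $1-\pi-\gamma$ for $g_0$, $1-\gamma$ for $g$ and $1-2\gamma-\pi$ for $\tilde g$. All three are nonnegative. Hence
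\[
W_g(t)-W_{\tilde g}(t)=\pi+\gamma=\min\{2\pi,(1+\pi)/2\}=2R(\pi).
\]
The models given by Lemma \ref{lem:config} have $c_z\ge b_z$. If $\pi\le1/3$, then $\gamma=\pi$, and their two arms have the same hazards.

\emph{Case $\pi>\pi^\dagger$.} Now $\pi-\theta=\theta\log(1/\theta)$. Put $v=(1-\pi)/\log(1/\theta)$. Since $1-\pi\le1-\theta\le\log(1/\theta)\le1$, we have
\[
1-\pi\le v\le1,\qquad v(1-\theta)\le1-\pi.
\]
Split $[0,t]$ into five consecutive equal intervals $I_1,\dots,I_5$, and let $r=2t/5$. Let $y_0$ fall to $1-\pi$ on $I_1$. Let $y$ fall from $1$ to $\theta$ on $I_4$, and from $\theta$ to $1-\pi$ on $I_5$. Put $g_0=vb_1y$ on $I_4$. Its total mass is $v(1-\theta)$, so $p_0\ge0$. Also $H_0=\pi$ after $I_1$.

Let $g$ be $g_0$ plus mass $\pi$ on $I_3$. Then \eqref{eq:f0} and \eqref{eq:f1} hold, and $u(t)=1-\pi-v\log(1/\theta)=0$. So $g$ is feasible, and $W_g(r)=\pi+v(1-\theta)$.

Let $\tilde g$ consist only of mass $1-v\le\pi$ on $I_2$, so that \eqref{eq:f0} holds. After $I_2$, this candidate has $p=vy$ and $H=v(1-y)\ge G_0$, so \eqref{eq:f1} holds too. Thus $\tilde g$ is feasible, and $W_{\tilde g}(r)=v(1-\pi)$. Finally,
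\[
W_g(r)-W_{\tilde g}(r)=\pi+v(\pi-\theta)=\pi+(1-\pi)\theta=2R(\pi).
\]
This completes the proofs of (i) and (ii).

\subsection{Consistency}

Consider a transition with hazard $\alpha$ and $Y(s)$ persons at risk. Its Nelson--Aalen estimator is uniformly consistent on $[0,t]$ if $\int_0^tI(Y>0)\alpha/Y$ and $\int_0^tI(Y=0)\alpha$ tend to zero in probability \citep[Theorem IV.1.1]{abgk}. For each of our transitions, $Y(s)\to\infty$ almost surely at every $s\in(0,t]$, so both conditions hold by dominated convergence. By continuity of the product integral, the estimators of $y$, $p_0$, $G_0$ and $\phi$ are also uniformly consistent. Since $y(t)>0$, $\widehat F_{\midp}$ is well defined with probability tending to one.

For $r\in[0,t]$ and $v\in[0,1]$, the functions $\ell_{r,v}(s)$ and $\{1-p_0(s)-G_0(r)\}/y(s)$ are uniformly bounded and equicontinuous in $s\in[0,t]$. Their estimates converge uniformly. Approximating these functions by step functions on a common grid shows that the estimated integrals in $\underline W$ and $\overline W$ converge uniformly in $(r,v,\sigma)$. The objective in $\underline W$ is Lipschitz in $v$, uniformly in $r$, and the endpoints $\underline p$ and $\overline p$ are uniformly consistently estimated. Hence the estimates of $\underline W$ and $\overline W$ converge uniformly to these continuous functions. The estimate of $\nu$ is a probability measure whose distribution function converges uniformly to $\phi$. This proves (iii). \qed

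\section{Proof of Theorem \ref{thm:two}}

\subsection{Decomposition 2}

Take a model in $\mathcal M_\pi$, and write $W_{\haz}$ for $W_{g_{\haz}}$. The event-free probability for $g_{\haz}$ is $yS$. For $0\le r\le s\le t$,
\begin{equation} \label{eq:G0}
G_0(s)-G_0(r)=\int_r^sa_0Sy_0\ge(1-\pi)\{S(r)-S(s)\}.
\end{equation}
By \eqref{eq:a} and \eqref{eq:G0}, $W_g(r)\le1-G_0(r)\le\pi+(1-\pi)S(r)$. Since $S$ is nonincreasing, \eqref{eq:W} gives $W_{\haz}(r)\ge y(t)S(r)\ge(1-\pi)S(r)$. Hence $W_g(r)-W_{\haz}(r)\le\pi$.

For the other direction, put $\xi=p-yS$ and
\[
Q=S(r)\{y(r)-1+\pi\}+1-y(r).
\]
The factor in braces is nonnegative and $S(r)\le1$, so $Q\le\pi$. By \eqref{eq:a} and $p_0\ge(1-\pi)S$, we have $-\xi(r)\le Q$. By \eqref{eq:c}, \eqref{eq:G0} and $y(s)\ge1-\pi$,
\[
\xi(s)-\xi(r)\le1-y(r)-(1-\pi)\{S(r)-S(s)\}+y(r)S(r)-y(s)S(s)\le Q.
\]
If $\pi\le1-1/e$, then $\beta:=\int_r^tb_1\le-\log(1-\pi)\le1$. Therefore
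\[
W_{\haz}(r)-W_g(r)=(1-\beta)\{-\xi(r)\}+\int_r^tb_1(s)\{\xi(s)-\xi(r)\}\,ds\le\pi.
\]
Integrating against $\nu$ gives $\err_\pi(F_{\haz})\le\pi$ for $\pi\le1-1/e$.

For the lower bound, take any $\pi$ and the configuration with $b_1=0$, $g_0=0$, and $y_0$ falling to $1-\pi$ on $[0,t/2]$. The density $g$ with mass $\pi$ on $(t/2,t]$ is feasible. It has $W_g(t)=1-\pi$, whereas $W_{g_0y/y_0}(t)=1$. Lemma \ref{lem:config} gives $\err_\pi(F_{\haz})\ge\pi$. By \eqref{eq:R}, $R(\pi)=\pi$ for $\pi\le1/3$ and $R(\pi)<\pi$ for $\pi>1/3$. This proves (i).

\subsection{Decomposition 1}

Let $b_0=b_1=0$, $a_0=a_1=c_1=n$ and $c_0=n^3$, with $n\ge2$. Models with these hazards exist by Lemma \ref{lem:feas}, and they belong to every $\mathcal M_\pi$. Only $g=g_0$ is feasible, so
\[
F(t;0,1)=1-(1+nt)e^{-nt}\longrightarrow1\qquad(n\to\infty).
\]
In the control arm, the probability of being alive and ill at time $s$ is
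\[
\int_0^sne^{-nr}e^{-n^3(s-r)}\,dr\le\frac{e^{-ns}}{n^2-1}=\frac{p_0(s)}{n^2-1}.
\]
Hence $w_0\le1/(n^2-1)$ and $F_{\prev}\le nt/(n^2-1)\to0$. The error tends to one, and it cannot exceed one. This proves (ii). \qed

\section{Proof of Theorem \ref{thm:sharp}}

The feasible set is convex and contains $g_{\haz}$, and $F[g]$ is affine. By Lemma \ref{lem:feas}, it suffices to find the infimum and supremum of $F[g]$ over feasible $g$. Put $k=y(t)/y-\phi$. Since $g=-yu'$ and $(y\phi)'=(c_1-b_1)y\phi$, equation \eqref{eq:F} and integration by parts give
\begin{equation} \label{eq:mono}
F[g]-1+y(t)=\int_0^tkg=\int_0^t(1-u)(c_1-b_1)y\phi.
\end{equation}
Because $c_1\ge b_1$, lowering $u$ cannot lower $F[g]$.

\subsection{The lower endpoint}

For feasible $g$, the function $u$ is nonincreasing, and $u\le(1-G_0)/y$ by \eqref{eq:a}. So $u\le u^*$ on $[0,t]$, and $F[g]\ge L$.

The function $(1-G_0)/y$ is positive, starts at one, and has derivative at least $-g_0/y$. Its running minimum on $[0,t^*]$ therefore satisfies
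\[
0\le u^*(r)-u^*(s)\le\int_r^sg_0/y,\qquad r\le s.
\]
Thus $u^*$ is absolutely continuous, and $g^*=-y(u^*)'$ satisfies $0\le g^*\le g_0$. For this density, \eqref{eq:f0} is trivial. Inequality \eqref{eq:f1} reduces to $yu^*\le1-G_0$, which holds. So $g^*$ is feasible and $F[g^*]=L$.

\subsection{The upper endpoint}

Let $\mathcal G$ be the convex set of integrable $g\ge0$ that vanish after $t$ and satisfy \eqref{eq:f0}. For $x\ge0$, put
\[
J(x)=\sup\Big\{\int_0^tkg:\ g\in\mathcal G,\ \int_0^tg/y\le x\Big\}.
\]

\emph{Step 1: the supremum of $\int_0^tkg$ over feasible $g$ is $J(1)$.} It is at most $J(1)$, because $p(t)\ge0$ means $\int_0^tg/y\le1$. Conversely, take $g\in\mathcal G$ with $\int_0^tg/y\le1$. Let $\sigma$ be the first time at which $\int_0^\sigma\max(g,g_0)/y=1$, or $t^*$ if there is none. Put $\check g=\max(g,g_0)I(s\le\sigma)$, and use checks for the associated quantities \eqref{eq:p}. Then $0\le\check u\le u$, and $\check g$ satisfies \eqref{eq:f0}. It satisfies \eqref{eq:f1} trivially for $s\le\sigma$. For $s>\sigma$, we have $\check p(s)=0$, so
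\[
\int_0^s(g_0-\check g)^+-\check H(s)=\int_0^s(\check g-g_0)^+-H_0(s)+\check p(s)-p_0(s)\le0.
\]
Thus $\check g$ is feasible, and $\int_0^tk\check g\ge\int_0^tkg$ by \eqref{eq:mono}.

\emph{Step 2: a Lagrange multiplier.} The function $J$ is finite, nondecreasing and concave on $[0,\infty)$. It therefore has a supergradient $\lambda\ge0$ at $1$. For every $g\in\mathcal G$,
\[
\int_0^tkg\le J\Big(\int_0^tg/y\Big)\le J(1)+\lambda\Big(\int_0^tg/y-1\Big).
\]
Hence $\lambda+\sup_{\mathcal G}\int_0^t(k-\lambda/y)g\le J(1)$. The reverse inequality holds for every $\lambda\ge0$. So
\begin{equation} \label{eq:dual}
J(1)=\min_{\lambda\ge0}\Big\{\lambda+\sup_{g\in\mathcal G}\int_0^t(k-\lambda/y)g\Big\}.
\end{equation}

\emph{Step 3: the inner supremum.} Note that $k_\lambda=(k-\lambda/y)^+$. The function $\bar k_\lambda(s)=\max_{[s,t]}k_\lambda$ is continuous, nonnegative and nonincreasing. By \eqref{eq:f0} and integration by parts, every $g\in\mathcal G$ satisfies
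\[
\int_0^t(k-\lambda/y)g\le\int_0^tk_\lambda g_0+\int_0^t\bar k_\lambda(g-g_0)^+\le\int_0^tk_\lambda\,dG_0+\int_0^t\bar k_\lambda\,dH_0.
\]
To approach this bound, split $[0,t]$ into $n$ equal closed cells. For each cell but the last, spread its $H_0$-mass uniformly over a later cell on which $k_\lambda$ reaches its maximum over all later cells. Call the resulting density $h_n$. Mass is only moved forward, so $\int_0^sh_n\le H_0(s)$. Hence $(g_0+h_n)I(k_\lambda>0)$, restricted to $[0,t]$, belongs to $\mathcal G$. Its objective is $\int_0^tk_\lambda(g_0+h_n)$. This tends to the bound, because $k_\lambda$ is uniformly continuous and the $H_0$-mass of the last cell tends to zero.

For $\lambda\ge1$ we have $k_\lambda=0$, so the minimum in \eqref{eq:dual} may be taken over $[0,1]$. This gives the formula for $U$. The example in Appendix \ref{app:num} proves the last statement of the theorem. \qed

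\section{A Numerical Example} \label{app:num}

Let $t=t^*=3$, and take the constant hazards
\[
a_0=a_1=1,\qquad b_0=b_1=0.05,\qquad c_0=2.05,\qquad c_1=1.05.
\]
Treatment halves the excess mortality after illness and changes no other hazard. Direct integration gives
\[
1-F(3;0,0)=e^{-0.15}(2e^{-3}-e^{-6}),\qquad 1-F(3;1,1)=1-F_{\haz}=4e^{-3.15}.
\]
The overall hazard of death in the control arm is $0.05+2w_0$, and Decomposition 1 uses $0.05+w_0$. Therefore $1-F_{\prev}=e^{-0.15}(2e^{-3}-e^{-6})^{1/2}$.

By \eqref{eq:mono},
\[
1-F[g]=e^{-0.15}\Big\{e^{-3}+\int_0^3u(s)e^{s-3}\,ds\Big\}.
\]
The function $(1-G_0)/y=(0.05e^{0.05s}+e^{-s})/1.05$ decreases on $[0,3]$, so it equals $u^*$ and gives $L$. Since $e^3<21$, the function $k(s)=e^{-0.05(3-s)}-e^{-1.05(3-s)}$ also decreases on $[0,3]$. The choice $\lambda=0$ then shows that $U\le F[g]$ for $g=g_0+H_0'=1.05e^{-1.05s}$. This density has $u(s)=1.05e^{-s}-0.05>0$, so it is feasible and gives $U$.

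\begin{table}[ht]
\centering
\caption{Sharp bounds and the two decompositions at $t=3$, rounded to three decimals} \label{tab:ex}
\begin{tabular}{lccc}
\toprule
 & $F(3;0,1)$ & NDE & NIE\\
\midrule
Sharp bounds & $[0.791,\ 0.863]$ & $[-0.125,\ -0.053]$ & $[-0.034,\ 0.037]$\\
Decomposition 1 (prevalence) & $0.732$ & $-0.185$ & $0.097$\\
Decomposition 2 (hazard) & $0.829$ & $-0.088$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab:ex} shows the results. Assumptions \ref{mar}--\ref{seq} alone establish a beneficial direct effect. The value $F_{\prev}$ lies about six percentage points below $L$, so this observed distribution is incompatible with Assumptions \ref{mar}--\ref{pre} taken together.

\end{document}
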